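\documentclass[11pt]{article}
\title{Sharp Concentration Thresholds for Random Path Sums of Uncorrelated Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\maketitle

\begin{abstract}
We study the sum of the weights along a random up-right path in a box with sides of order $N$, conditioned on the weights. The weights are centered, uncorrelated, and of variance one, but otherwise dependent. We show that subexponential concentration at scale $r$ guarantees the central limit theorem in probability exactly when $r=o(N^{1/2})$, and, if third moments are bounded, exactly when $r=o(N^{3/4})$. For nondecreasing $r$ and arbitrarily coupled environments, it guarantees the almost sure theorem exactly when $r=o(N^{1/4}/\log N)$. We construct counterexamples at each threshold. We also show that for every isotropic log-concave environment the mean Wasserstein error has order exactly $N^{-1/4}$. After recentering the error is $O(N^{-1/2})$, and this order is attained.
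\end{abstract}

\section{Introduction and Statement of Results}

\quad This paper determines how much concentration of measure a quenched central limit theorem needs in the corner growth setting when the weights are uncorrelated. The environment is a random vector $X$ indexed by the sites of $\Box_{N,M}=\{1,\dots,N\}\times\{1,\dots,M\}$, where $M=\lfloor\xi N\rfloor$ and $\xi>0$ is fixed. Independently of $X$, we choose an up-right path $\sigma$ from $(1,1)$ to $(N,M)$. It has $m=M+N-1$ sites. We write
\[
S=\sum_{a\in\sigma}X_a,\qquad \int f\,d\mu_X=\E_\sigma f\big(S/\sqrt m\big),
\]
and compare the quenched law $\mu_X$ with $\gamma=\mathcal N(0,1)$. Following \textbf{[9]} and \textbf{[10]}, we let $\sigma$ be uniform on one of three families:
\begin{enumerate}
\item all up-right paths;
\item the paths through the sites $(\lfloor\zeta_iN\rfloor,\lfloor\xi_iN\rfloor)$, for fixed $0<\zeta_1<\dots<\zeta_k<1$ and $0<\xi_1<\dots<\xi_k<\xi$;
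\item for $M=N$, the paths that avoid the central square $\{A+1,\dots,N-A\}^2$, where $A=\lfloor(1-\beta)N/2\rfloor$ and $\beta\in(0,1)$ is fixed.
\end{enumerate}
All our theorems and counterexamples hold for each of these schemes. Throughout, $N$ is large, and constants $c,C>0$ depend only on the parameters of the scheme unless we say otherwise.

For independent standardized weights, Gromoll, Meckes, and Petrov \textbf{[9]} proved that $\mu_X\to\gamma$ almost surely under a moment condition. Grzybowski \textbf{[10]} extended their method to dependent weights and applied it to the sphere and to two simplices. His argument has two inputs: a concentration inequality for $X$, and a central limit theorem for the sum along each fixed path, which must be proved separately. We ask how far each input can be weakened.

\begin{definition}
A random vector $X$ is \textbf{isotropic} if its components are uncorrelated with mean $0$ and variance $1$. It has \textbf{subexponential concentration (SEC) at scale $r$} if
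\[
\Pp\big[|f(X)-\E f(X)|>t\big]\le6e^{-t/r}
\]
for all $t>0$ and all $1$-Lipschitz $f$. For $4\le r<\infty$ and $4\le h\le\infty$, let $\mathcal C_N(r,h)$ be the class of isotropic environments on $\Box_{N,M}$ that have SEC at scale $r$ and satisfy $\max_a\E|X_a|^3\le h$.
\end{definition}

The constant $6$ is chosen so that the Poincar\'e inequality $\Var f(X)\le r^2\E\|\nabla f(X)\|^2$ implies SEC at scale $r$; see Section 4.4 of \textbf{[3]}. We say that $\mu_{X_N}\to\gamma$ \textbf{weakly in probability (WIP)} if $\int f\,d\mu_{X_N}\to\int f\,d\gamma$ in probability for every bounded continuous $f$. We write $d_W$ for the $1$-Wasserstein distance.

The quenched law is a Lipschitz function of $X$ with constant of order $N^{-1/4}$. Lemma 2.3 of \textbf{[10]} therefore gives WIP convergence when $r=o(N^{1/4})$, provided the limit theorem along fixed paths is known. Our first result removes this proviso for isotropic weights and finds the true range of $r$.

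\begin{theorem}
Let $4\le r_N<\infty$ and $4\le h_N\le\infty$. We have $\mu_{X_N}\xrightarrow{WIP}\gamma$ for every sequence $X_N\in\mathcal C_N(r_N,h_N)$ if and only if
\[
r_N^2\min\{h_N,\sqrt N\}=o(N^{3/2}).\tag{1.1}
\]
When (1.1) holds, $\E\,d_W(\mu_{X_N},\gamma)\to0$.
\end{theorem}

Thus the threshold for $r$ is $N^{1/2}$ with no moment assumption and $N^{3/4}$ with bounded third moments. The second exponent has a geometric meaning. Typical paths fill a tube of about $N^{3/2}$ sites, and multiplying the weights in this tube by a common random factor moves $X$ by about $N^{3/4}$. The theorem says that, with bounded third moments, no environment concentrated on a smaller scale can destroy the Gaussian limit.

For almost sure convergence, on the other hand, the exponent $\frac14$ cannot be improved.

\begin{theorem}
Let $r_N$ and $h_N$ be as above, with $r_N$ nondecreasing. We have $\mu_{X_N}\to\gamma$ weakly, almost surely, for every sequence $X_N\in\mathcal C_N(r_N,h_N)$ on a common probability space if and only if $r_N=o(N^{1/4}/\log N)$.
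\end{theorem}

One can instead keep the second input and discard concentration altogether. It is enough to know the limit of the annealed law $\E_X\mu_X$.

\begin{theorem}
Let $X_N$ be isotropic with $\max_a\E|X_{N,a}|^3=o(\sqrt N)$. Then $\mu_{X_N}\xrightarrow{WIP}\gamma$ if and only if $\E_X\mu_{X_N}\to\gamma$ weakly. This is false if $o(\sqrt N)$ is replaced by $O(\sqrt N)$.
\end{theorem}

Our last two results concern rates. Let $b_X$ be the mean of $\mu_X$. We use the second-order correlation condition of Bobkov, Chistyakov, and G\"otze \textbf{[6]}:
\[
\Var\langle BX,X\rangle\le Q\|B\|_{HS}^2\quad\text{for all symmetric matrices }B.\tag{1.2}
\]
For isotropic $X$, a Poincar\'e inequality with constant $r^2$ gives (1.2) with $Q=4r^2$.

\begin{theorem}
If $X$ is isotropic and satisfies (1.2) with $Q\ge1$, then
\[
\E\,d_W\big(\mu_X,\mathcal N(b_X,1)\big)\le C\sqrt{Q/N}.
\]
\end{theorem}

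This allows us to pass from simplices to all convex bodies in isotropic position, with matching lower bounds.

\begin{theorem}
For every isotropic log-concave environment $X$,
\[
cN^{-1/4}\le\E\,d_W(\mu_X,\gamma)\le CN^{-1/4}\tag{1.3}
\]
and
\[
\E\,d_W\big(\mu_X,\mathcal N(b_X,1)\big)\le CN^{-1/2}.\tag{1.4}
\]
For independent centered standard exponential weights, the left side of (1.4) is at least $cN^{-1/2}$. Moreover, $d_W(\mu_{X_N},\gamma)\to0$ almost surely for every sequence of isotropic log-concave environments.
\end{theorem}

The bound (1.4) uses Theorem 1.2 of Letwin's preprint \textbf{[13]}, which states that isotropic log-concave vectors satisfy (1.2) with $Q=8$; see also \textbf{[4]}. The rest of Theorem 1.6 needs only Klartag's theorem \textbf{[12]} that their Poincar\'e constant in dimension $d\ge2$ is at most $C\log d$. That theorem alone gives (1.4) with an extra factor $\sqrt{\log N}$.

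Normal approximation for an isotropic vector in a random direction goes back to Sudakov \textbf{[14]}, and underlies the central limit theorem for convex bodies \textbf{[1]}, \textbf{[11]}. Closest to our setting is the work of Bobkov \textbf{[5]}, who sums uncorrelated variables over a uniformly chosen subset and obtains Gaussian scale mixtures. These results describe the law over $X$ for most fixed directions, and they use the symmetry of the random direction under permutations of the coordinates. A lattice path has no such symmetry. In its place we condition on the positions of the path at regularly spaced times, which makes the pieces of the path independent whatever the environment. We know of no earlier result for dependent weights in the corner growth setting other than those of \textbf{[10]}.

\section{Conditioning and Convergence}

\subsection{Path Estimates}

\quad We write $\one_\sigma$ for the indicator vector of $\sigma$, and $\sigma'$ for an independent copy of $\sigma$. The norm $\|\cdot\|$ is Euclidean. An expectation without a subscript is taken over all the randomness. As in \textbf{[9]} and \textbf{[10]}, we set $p=\E_\sigma\one_\sigma$ and $L=\|p\|$, so that $L^2=\E|\sigma\cap\sigma'|$.

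\begin{definition}
Fix a small $\kappa>0$, depending on the scheme. A \textbf{bridge} is a uniformly chosen up-right path $\sigma_0,\dots,\sigma_n$ between two given sites, where the proportion $\theta$ of right steps lies in $[\kappa,1-\kappa]$. We identify it with the set $\{\sigma_1,\dots,\sigma_n\}$. A \textbf{chain} is a path from $(1,1)$ to $(N,M)$ made of a bounded number of independent bridges, each with at least $cN$ steps.
\end{definition}

Let $\omega(l,k)=\sum_a\Pp(a\in\tau)^2$, where $\tau$ is a uniform path with $l$ steps, $k$ of them to the right, and with its initial site omitted.

\begin{lemma}
Let $\sigma$ be a bridge.
\begin{enumerate}
\item The joint law of any $s\le2n/3$ of its steps is at most $C$ times the law of $s$ independent Bernoulli$(\theta)$ steps.
\item $\E|\sigma\cap\sigma'|^2\le Cn$.
\item If $K$ counts the right steps among $l$ given steps of $\sigma$, or if $K\sim\mathrm{Bin}(l,\theta)$, then $\E\,\omega(l,K)^2\le Cl$.
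\end{enumerate}
\end{lemma}

\begin{proof}
At a word with $k$ right steps, the ratio of the two laws in part 1 is
\[
\frac{\Pp[\mathrm{Bin}(n-s,\theta)=\theta n-k]}{\Pp[\mathrm{Bin}(n,\theta)=\theta n]}.
\]
By Stirling's formula, the numerator is at most $Cn^{-1/2}$ and the denominator is at least $cn^{-1/2}$.

Two independent Bernoulli walks from the same site meet at time $t$ with probability $u_t\le C(1+t)^{-1/2}$. By the Markov property, the number of their meetings up to time $n$ has second moment at most $2(\sum_{t=0}^nu_t)^2\le Cn$. Part 1 transfers this bound to the first halves of $\sigma$ and $\sigma'$. Time reversal handles the second halves, which proves part 2.

If $|k/l-\theta|\le\kappa/2$, then part 1 applies to $\tau$ and to its reversal, with $\kappa/2$ in place of $\kappa$. Thus the position of $\tau$ at time $t$ has atoms of size at most $C(1+\min\{t,l-t\})^{-1/2}$, and $\omega(l,k)\le C\sqrt l$. In all cases $\omega(l,k)\le l$. Since $\Var K\le l/4$, we have $\Pp[|K/l-\theta|>\kappa/2]\le C/l$, and part 3 follows.
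\end{proof}

The next lemma reduces all three schemes to bridges.

\begin{lemma}
In each scheme there is a function $z$ of $\sigma$ such that $\sigma$ is a chain conditionally on $z$, apart from exceptional values of $z$ with total probability at most $Ce^{-cN}$. Some nonexceptional value $z_0$ has probability at least $c$. For each scheme, and for each chain,
\[
c\sqrt N\le L^2\le\big(\E|\sigma\cap\sigma'|^2\big)^{1/2}\le C\sqrt N.\tag{2.1}
\]
\end{lemma}

\begin{proof}
The first two schemes are chains, and we take $z$ constant. In the third, as in \textbf{[9]}, let $z$ be the site of $\sigma$ on the line $i+j=N+1$. A path avoids the square exactly when one coordinate of $z$ is at most $A$. Given $z$, the two halves are therefore independent, unrestricted uniform paths. There are $\binom{N-1}{y-1}^2$ paths through $(y,N+1-y)$. For $y\le A$, replacing $y$ by $y-1$ multiplies this number by at most $\big(\frac{1-\beta}{1+\beta}\big)^2$. We may thus call $z$ exceptional when it has a coordinate below $A/2$, and take $z_0=(A,N+1-A)$.

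For a chain, the upper bound in (2.1) follows from Lemma 2.2. By Chebyshev's inequality, at each time a bridge puts at least half its mass on $C\sqrt N$ sites. Each time therefore contributes at least $cN^{-1/2}$ to $L^2$, which gives the lower bound. In the third scheme, the lower bound follows from $p\ge c\,\E[\one_\sigma\mid z=z_0]$. The upper bound follows by convexity, since $\big(\E|\sigma\cap\sigma'|^2\big)^{1/2}=\|\E\one_\sigma\one_\sigma^T\|_{HS}$.
\end{proof}

For the rest of Section 2, $\sigma$ is a bridge with $n$ steps, $X$ is isotropic, and $\mu_X$ is the quenched law of $\langle X,\one_\sigma\rangle/\sqrt n$.

For an integer $1\le\ell\le2n$, cut the times $1,\dots,n$ into consecutive \emph{$\ell$-blocks} of length $\ell$, the last one possibly shorter. Let $\G_\ell$ be generated by the positions of $\sigma$ at the ends of the blocks. Given $\G_\ell$, the pieces of $\sigma$ in different blocks are independent uniform paths. Set
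\[
q^\ell=\E_\sigma[\one_\sigma\mid\G_\ell],\qquad W_\ell=\langle X,q^\ell\rangle/\sqrt n.
\]
In particular, $\mu_X$ is the quenched law of $W_1$. For a block $I$, let $K_I$ be the number of right steps in $I$, and let $w|_I$ be the restriction of a vector $w$ to the sites whose times lie in $I$. Then $\|q^\ell|_I\|^2=\omega(|I|,K_I)$, so isotropy and Lemma 2.2 give
\[
\E W_\ell^2=\frac1n\E\|q^\ell\|^2\le C\ell^{-1/2}.\tag{2.2}
\]
Thus, for any isotropic environment, almost all the variance of the sum comes from the short-range fluctuations of the path.

\subsection{Convergence Conditions}

\quad Fix $\ell\le n$. With $I$ ranging over the $\ell$-blocks, set
\[
\eta_I=\frac{\langle X,(\one_\sigma-q^\ell)|_I\rangle}{\sqrt n},\qquad V=\sum_I\E[\eta_I^2\mid X,\G_\ell].
\]
Given $X$ and $\G_\ell$, the $\eta_I$ are independent and centered, and their sum is $W_1-W_\ell$. Note that $\E V\le1$. Let $Z$ be an independent standard Gaussian variable, and let $\nu_X$ be the law of $\sqrt VZ$ given $X$. Finally, put
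\[
\psi(x)=\min\{x^2,|x|^3\},\qquad\Lambda=\E\sum_{a\in\sigma}\psi\big(X_a/\sqrt n\big).
\]
Our first approximation uses no concentration.

\begin{lemma}
$\E\,d_W(\mu_X,\nu_X)\le C\ell^{-1/4}+C\ell\Lambda^{1/3}$.
\end{lemma}

\begin{proof}
Let $\Psi(y)=y^{3/2}$ on $[0,1]$ and $\Psi(y)=(3y-1)/2$ on $[1,\infty)$. Both $\Psi$ and $x\mapsto\Psi(x^2)$ are convex, and $\psi(x)\le\Psi(x^2)\le\frac32\psi(x)$. We also have $\psi(tx)\le t^3\psi(x)$ for $t\ge1$, and hence $\psi(x_1+\dots+x_k)\le k^3\sum_i\psi(x_i)$. Jensen's inequality now gives two facts. First, $\sum_I\E\psi(\eta_I)\le C\ell^3\Lambda$. Second, for any variable $\eta$ with $\E\eta^2=s^2$, we have $\E\psi(sZ)\le C\psi(s)\le C\E\psi(\eta)$.

Let $f$ be $1$-Lipschitz and $0<\delta\le1$, and put $f_\delta(x)=\E f(x+\delta Z)$. Then $|f-f_\delta|\le\delta$, $|f_\delta''|\le C/\delta$, and $|f_\delta'''|\le C/\delta^2$. The remainder in the second-order Taylor expansion of $f_\delta$ with increment $x$ is therefore at most $C\delta^{-2}\psi(x)$. Conditionally on $X$ and $\G_\ell$, replace the $\eta_I$ one at a time by Gaussian variables with the same variances, as in Lindeberg's method. After averaging over $\G_\ell$ we obtain
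\[
d_W(\mu_X,\nu_X)\le\E_\sigma|W_\ell|+2\delta+C\delta^{-2}\sum_I\E_\sigma\psi(\eta_I).
\]
Take expectations, use (2.2), and choose $\delta=\ell\Lambda^{1/3}$. If this number exceeds $1$, the lemma is trivial because $\E\,d_W(\mu_X,\nu_X)\le2$.
\end{proof}

It remains to control $\Lambda$ and $V$. In the next two lemmas $X\in\mathcal C_N(r,h)$. We use SEC only through its consequence that $\Var F(X)\le12r^2$ for $1$-Lipschitz $F$.

\begin{lemma}
We have $\Lambda\le h/\sqrt n$. For $2/\sqrt n\le\delta\le1$, we also have $\Lambda\le2\delta+Cr^2/(\delta^2n)$.
\end{lemma}

\begin{proof}
The first bound is immediate. For the second, fix $\sigma$ and put $t=\delta\sqrt n$. Divide $\sigma$ into at most $C\delta^{-2}$ groups of at most $t^2/2$ sites. For a group $\Gamma$, the function
\[
F(X)=\bigg(\sum_{a\in\Gamma}(|X_a|-t)_+^2\bigg)^{1/2}
\]
is $1$-Lipschitz, and $\Pp[F\ne0]\le\frac12$ by Chebyshev's inequality. Hence $(\E F)^2\le\frac12\E F^2$, so $\E F^2\le2\Var F\le24r^2$. Now sum the inequality
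\[
\psi(x/\sqrt n)\le\frac{2\delta x^2}{n}+\frac{4(|x|-t)_+^2}{n}
\]
over the weights on $\sigma$ and take expectations.
\end{proof}

The next lemma is the source of the exponent $\frac34$. Averaging $V$ over a second, longer time scale $T$ spreads each step of the path over about $\sqrt T$ sites, which lowers the relevant Lipschitz constant.

\begin{lemma}
If $T\le n$ is a multiple of $\ell$, then
\[
\E|V-1|\le C\ell^{-1/2}+C\bigg(\frac{\ell^2r^2}{n\sqrt T}\bigg)^{1/4}+C\ell\bigg(\frac{h^2T}{n}\bigg)^{1/3}.
\]
When $T=\ell$, the last term may be omitted.
\end{lemma}

\begin{proof}
Let $V'=\E[V\mid X,\G_T]$. If $T=\ell$, then $V'=V$. In general, write $V=\sum_kU_k$, where $U_k$ collects the terms from the $k$th $T$-block $J_k$. The $U_k$ are independent given $X$ and $\G_T$. By the Cauchy--Schwarz inequality within each $\ell$-block,
\[
0\le U_k\le\frac\ell n\,\E\bigg[\sum_{t\in J_k}X_{\sigma_t}^2\,\bigg|\,X,\G_\ell\bigg].\tag{2.3}
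\]
Jensen's inequality gives $\E U_k^{3/2}\le(\ell T/n)^{3/2}h$. The von Bahr--Esseen inequality \textbf{[2]} states that $\E|\sum_kD_k|^{3/2}\le2\sum_k\E|D_k|^{3/2}$ for independent centered $D_k$. There are at most $2n/T$ blocks, so applying it conditionally yields
\[
\E|V-V'|^{3/2}\le C\ell^{3/2}h\sqrt{T/n}.
\]
This accounts for the last term.

Next, $V'=\langle BX,X\rangle$ for a positive semidefinite, $\G_T$-measurable matrix $B$ with
\[
\tr B=1-\frac1n\E\big[\|q^\ell\|^2\,\big|\,\G_T\big]\le1.
\]
By (2.2), $\E|\tr B-1|\le C\ell^{-1/2}$, which accounts for the first term.

It remains to compare $V'$ with $\tr B=\E_XV'$. Condition on $\G_T$, and write $q$ for $\E_\sigma[\one_\sigma\mid\G_T]$. Since (2.3) holds for every value of $X$, we have $B\preceq\frac\ell n\operatorname{diag}(q)$. For $\lambda>0$, let $P$ be the coordinate projection onto $\{a:q_a\le\lambda\}$. The function $\|B^{1/2}PX\|$ is $\sqrt{\ell\lambda/n}$-Lipschitz in $X$. It differs from $\sqrt{V'}$ by at most $\|B^{1/2}(X-PX)\|$, and
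\[
\E_X\|B^{1/2}(X-PX)\|^2\le\frac\ell n\sum_{a:\,q_a>\lambda}q_a\le\frac{\ell\|q\|^2}{n\lambda}.
\]
Taking $\lambda=\|q\|/r$, we find
\[
\Var_X\sqrt{V'}\le\frac{24r^2\ell\lambda}{n}+\frac{2\ell\|q\|^2}{n\lambda}=\frac{26\,\ell r\|q\|}{n}.
\]
If $\E U^2\le1$ and $U'$ is an independent copy of $U$, then
\[
\E|U^2-\E U^2|\le\E|U-U'||U+U'|\le2\sqrt{2\Var U}.
\]
Apply this to $U=\sqrt{V'}$ and average over $\G_T$. Since $\E\|q\|^2\le Cn/\sqrt T$ by (2.2), the result is the middle term.
\end{proof}

\subsection{Convergence Rates}

\quad To obtain the rate $n^{-1/2}$ we use all dyadic scales together. Assume (1.2) with $Q\ge1$, and put $\varepsilon=\sqrt{Q/n}$. Taking $B=ww^T$ in (1.2) gives $\E\langle X,w\rangle^4\le2Q\|w\|^4$, and so
\[
\E|\langle X,w\rangle|^3\le\sqrt{2Q}\,\|w\|^3.\tag{2.4}
\]
Let $2^{J-1}<n\le2^J$, let $\F_j$ be generated by $X$ and $\G_{2^j}$, and let $Y_j=W_{2^j}$. Thus $Y_0$ has quenched law $\mu_X$, and $Y_J=b_X$ is its quenched mean. For $0\le j<J$ and each $2^{j+1}$-block $I$, set
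\[
w_{j,I}=\big(q^{2^j}-q^{2^{j+1}}\big)\big|_I,\qquad\eta_{j,I}=\langle X,w_{j,I}\rangle/\sqrt n.
\]
Given $\F_{j+1}$, the $\eta_{j,I}$ are independent and centered, with sum $Y_j-Y_{j+1}$. Define
\[
V_j=\sum_I\E[\eta_{j,I}^2\mid\F_{j+1}],\qquad R_j=\sum_I\E[|\eta_{j,I}|^3\mid\F_{j+1}],
\]
and put $v_j=\E V_j=\E Y_j^2-\E Y_{j+1}^2$ and $\Delta_j=V_j-v_j$.

\begin{lemma}
We have $v_0\ge c$ and $v_j\le C2^{-j/2}$. Moreover,
\[
\E R_j\le C\varepsilon2^{-j/4},\qquad\E\Delta_j^2\le C\varepsilon^2,\qquad\E_X\bigg|\sum_{j=1}^{J-1}\E_\sigma\Delta_j\bigg|\le C\varepsilon.
\]
\end{lemma}

\begin{proof}
A block of length two contains one step of each kind with probability at least $c$, and in that case $\|w_{0,I}\|^2=\frac12$. Hence $v_0\ge c$. The bound on $v_j$ follows from (2.2).

The vectors $q^\ell$ have nonnegative entries, so $\|w_{j,I}\|^2$ is at most the sum of $\omega(|I'|,K_{I'})$ over $I'=I$ and the $2^j$-blocks $I'\subset I$. By Lemma 2.2,
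\[
\E\|w_{j,I}\|^4\le C2^j.\tag{2.5}
\]
Here $\|w_{j,I}\|$ is a function of the steps in $I$, and (2.5) also holds when these steps are independent Bernoulli$(\theta)$ variables. There are at most $Cn2^{-j}$ blocks, so (2.4) and (2.5) give
\[
\E R_j\le C\sqrt Q\,n^{-3/2}\cdot n2^{-j}\cdot2^{3j/4}=C\varepsilon2^{-j/4}.
\]

Next, $V_j=\langle B_jX,X\rangle$ with
\[
B_j=\frac1n\sum_I\E_\sigma\big[w_{j,I}w_{j,I}^T\,\big|\,\G_{2^{j+1}}\big].
\]
The summands have disjoint supports, so $\E\|B_j\|_{HS}^2\le C/n$ by (2.5). Conditioning on $\sigma$ and using (1.2), we get
\[
\E\Delta_j^2\le CQ/n+\Var_\sigma(\tr B_j).
\]
We have $n\tr B_j=\sum_Ig_I(K_I)$, where $g_I(k)$ is the average of $\|w_{j,I}\|^2$ over all arrangements of $k$ right steps in $I$. By (2.5), $\E g_I(K_I)^2\le C2^j$, both for the bridge and for Bernoulli steps. If $2^{j+1}>n/6$, there are at most six blocks, and the sum has variance at most $Cn$. Otherwise, divide the blocks into two groups, each covering at most $2n/3$ steps. For Bernoulli steps, the sum over a group has independent terms and variance at most $Cn$. By part 1 of Lemma 2.2, its mean square deviation from its Bernoulli mean is at most $Cn$ for the bridge as well. In both cases $\Var_\sigma(\tr B_j)\le C/n$, which proves the bound on $\E\Delta_j^2$.

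Finally, for every value of $X$,
\[
\sum_{j=1}^{J-1}\E_\sigma V_j=\Var_\sigma Y_1\le\E_\sigma Y_0^2.
\]
The left side is therefore a quadratic form $\langle\bar BX,X\rangle$ with $0\preceq\bar B\preceq n^{-1}\E\one_\sigma\one_\sigma^T$. It follows that $\|\bar B\|_{HS}^2\le n^{-2}\E|\sigma\cap\sigma'|^2\le C/n$, and (1.2) gives the last bound.
\end{proof}

We now apply Lindeberg's method from the finest scale to the coarsest. As in Bolthausen's treatment of martingales \textbf{[7]}, the Gaussian variables already inserted smooth the test function. Here the finest scale alone supplies a fixed amount of smoothing.

\begin{lemma}
For a bridge, $\E\,d_W\big(\mu_X,\mathcal N(b_X,1)\big)\le C\varepsilon$.
\end{lemma}

\begin{proof}
Let $f$ be $1$-Lipschitz and put $u(x,s)=\E f(x+\sqrt sZ)$. For $s\ge v_0$, the first four derivatives of $u$ in $x$ are bounded by $C$. Since $\partial_su=\frac12\partial_x^2u$, the function $\partial_su$ is bounded by $C$ and is $C$-Lipschitz in $(x,s)$ in this region.

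Put $s_j=v_0+\dots+v_{j-1}=1-\E Y_j^2$. Then $\E_\sigma u(Y_0,s_0)=\int f\,d\mu_X$, and by (2.2),
\[
|u(Y_J,s_J)-u(b_X,1)|\le1-s_J\le Cn^{-1/2}.
\]
We estimate the successive differences of $\E_\sigma u(Y_j,s_j)$.

For $j=0$ we use the Wasserstein form of the Berry--Esseen theorem \textbf{[8]}: a sum of independent centered variables $\eta_i$ with total variance $v>0$ is within $v^{-1}\sum_i\E|\eta_i|^3$ of $\mathcal N(0,v)$ in $d_W$. On the event $\{V_0\ge v_0/2\}$ this gives
\[
\big|\E[f(Y_0)\mid\F_1]-u(Y_1,s_1)\big|\le CR_0+C|\Delta_0|.\tag{2.6}
\]
On the complementary event, the left side is at most $\sqrt{V_0}+\sqrt{v_0}\le2$ and $|\Delta_0|\ge c$. So (2.6) always holds.

For $j\ge1$, replacing the $\eta_{j,I}$ by Gaussian variables one at a time gives
\[
\big|\E[u(Y_j,s_j)\mid\F_{j+1}]-u(Y_{j+1},s_j+V_j)\big|\le CR_j.\tag{2.7}
\]
Both $s_{j+1}$ and $s_j+V_j=s_{j+1}+\Delta_j$ are at least $v_0$. With $a_f=\partial_su(0,1)$, we therefore have
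\[
\big|u(Y_{j+1},s_j+V_j)-u(Y_{j+1},s_{j+1})-a_f\Delta_j\big|\le C|\Delta_j|D_j,\tag{2.8}
\]
where $D_j=|Y_{j+1}|+(1-s_{j+1})+\min\{1,|\Delta_j|\}$. By (2.2) and the bound $\E|\Delta_j|\le2v_j$, we have $\E D_j^2\le C2^{-j/2}$. Lemma 2.7 then gives $\E|\Delta_j|D_j\le C\varepsilon2^{-j/4}$.

Average the differences in (2.6)--(2.8) over $\sigma$ and add them. The error bounds do not depend on $f$, and $|a_f|\le C$. Hence
\begin{align*}
d_W\big(\mu_X,\mathcal N(b_X,1)\big)\le{}&Cn^{-1/2}+C\,\E_\sigma\bigg[|\Delta_0|+\sum_{j=0}^{J-1}R_j+\sum_{j=1}^{J-1}|\Delta_j|D_j\bigg]\\
&+C\bigg|\sum_{j=1}^{J-1}\E_\sigma\Delta_j\bigg|.
\end{align*}
By Lemma 2.7 and the convergence of $\sum_j2^{-j/4}$, the right side has expectation at most $C\varepsilon$.
\end{proof}

\section{Proofs of Main Results}

\quad We return to the notation of Section 1. If $\sigma$ is a chain whose bridges have $n_i$ steps and weight sums $S_i$, then
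\[
\frac S{\sqrt m}=\frac{X_{(1,1)}}{\sqrt m}+\sum_i\sqrt{\frac{n_i}m}\,\frac{S_i}{\sqrt{n_i}},\qquad\sum_in_i=m-1.\tag{3.1}
\]
The $S_i$ are independent given $X$. Since $d_W$ is subadditive under convolution, estimates for bridges pass to chains. Since it is convex under mixing, they then pass to the three schemes by Lemma 2.3. By isotropy, the exceptional values of $z$ contribute $O(e^{-cN})$ to each expected distance below.

The necessity of (1.1) comes from the following example. We divide the box into cells that a typical path crosses in about $N/H^2$ steps, and in a proportion $H^{-2}$ of the cells we enlarge all the weights by a factor of order $H$.

\begin{lemma}
For $0<\delta\le\frac14$ and $4\le H\le\sqrt N$, there is an isotropic environment $X$ with $\max_a\E|X_a|^3\le H$ and Poincar\'e constant at most $4+80\delta^2N^{3/2}/H$, such that
\[
\E(S/\sqrt m)^4\ge3+c\delta^4-C/N,\qquad\E(S/\sqrt m)^6\le C.
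\]
\end{lemma}

\begin{proof}
Given $z=z_0$, the path begins with a bridge. Let $n\ge cN$ be its number of steps and $\theta$ its proportion of right steps. For a site $a=(i,j)$, put $t(a)=i+j-2$ and $x(a)=i-1-\theta t(a)$. Let $T=\lceil N/H^2\rceil\le2N/H^2$. The \emph{cells} are the level sets of
\[
a\mapsto\big(\lfloor t(a)/T\rfloor,\lfloor x(a)/\sqrt T\rfloor\big).
\]
Each cell $\Gamma$ has at most $2T^{3/2}$ sites, and $n_\Gamma=|\sigma\cap\Gamma|\le T$.

Take independent variables $U_a$, uniform on $[-\sqrt3,\sqrt3]$, and $Y_\Gamma$, standard exponential. With $\rho(y)=\min\{y_+,1\}$, define
\[
R_\Gamma=\alpha\big(1+\delta H\rho(Y_\Gamma-2\log H)\big),\qquad X_a=R_\Gamma U_a\quad(a\in\Gamma),
\]
where $\alpha>0$ is chosen so that $\E R_\Gamma^2=1$. Then $X$ is isotropic. The value of $\rho$ is positive with probability $H^{-2}$, and equals $1$ with probability $e^{-1}H^{-2}$. Since $1+\delta H\le H/2$, we obtain $\frac12\le\alpha^2\le1$ and
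\[
\E R_\Gamma^3\le1+H/8,\qquad\E R_\Gamma^6\le H^4,\qquad\Var(R_\Gamma^2)\ge c\delta^4H^2.\tag{3.2}
\]
As $\E|U_a|^3<2$, it follows that $\E|X_a|^3\le H$.

The Poincar\'e constants of $Y_\Gamma$ and $U_a$ are $4$ and $12/\pi^2<2$. By the chain rule and the Cauchy--Schwarz inequality,
\[
\big(\partial_{Y_\Gamma}f(X)\big)^2\le3\delta^2H^2|\Gamma|\sum_{a\in\Gamma}(\partial_af)^2,\qquad\big(\partial_{U_a}f(X)\big)^2\le(1+\delta H)^2(\partial_af)^2.
\]
By tensorization, the Poincar\'e constant of $X$ is at most
\[
24\delta^2H^2T^{3/2}+2(1+\delta H)^2\le4+28\delta^2H^2T^{3/2}\le4+80\delta^2N^{3/2}/H.
\]

For fixed $\sigma$, we have $S=\sum_\Gamma R_\Gamma D_\Gamma$ with $D_\Gamma=\sum_{a\in\sigma\cap\Gamma}U_a$. The terms are independent and symmetric. Rosenthal's inequality and (3.2) give
\[
\E_XS^6\le Cm^3+CH^4\sum_\Gamma n_\Gamma^3\le Cm^3+CH^4T^2m\le Cm^3.
\]
Also $\E_XD_\Gamma^4=3n_\Gamma^2-\frac65n_\Gamma\ge n_\Gamma^2$. Adding fourth cumulants, we get
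\[
\E_XS^4-3m^2=\sum_\Gamma\Big(\Var(R_\Gamma^2)\,\E_XD_\Gamma^4-\tfrac65n_\Gamma\Big)\ge c\delta^4H^2\sum_\Gamma n_\Gamma^2-\tfrac65m.
\]
Since $H^2T\ge N$, it remains to show that $\E_\sigma\sum_\Gamma n_\Gamma^2\ge cNT$.

Condition on $z=z_0$, and let $k$ be the number of cells visited at times $0\le t\le n/2$. These times fall into at most $CN/T$ intervals on which $\lfloor t/T\rfloor$ is constant. On each interval, the oscillation of $x(\sigma_t)$ has mean at most $C\sqrt T$. Indeed, this is Doob's inequality for Bernoulli steps, and part 1 of Lemma 2.2 transfers it to the bridge. Thus $\E[k\mid z=z_0]\le CN/T$. By the Cauchy--Schwarz inequality, $\sum_\Gamma n_\Gamma^2\ge n^2/(4k)$. Jensen's inequality and $\Pp[z=z_0]\ge c$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem 1.2]
Assume (1.1). Every subsequence has a further subsequence on which either $h_N/\sqrt N$ is bounded below or $h_N=o(\sqrt N)$, so it suffices to treat these two cases. Fix $\ell$, and consider any bridge with $cN\le n\le CN$.

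In the first case, $r_N^2=o(N)$. The second bound in Lemma 2.5 gives $\Lambda\to0$, and we take $T=\ell$ in Lemma 2.6.

In the second case, the first bound in Lemma 2.5 gives $\Lambda\to0$. Put $T_+=N/h_N^2$ and $T_-=\max\{1,r_N^4/N^2\}$. Then $T_+\to\infty$, and (1.1) gives $T_-/T_+\to0$. With $T=\ell\lceil\sqrt{T_-T_+}\rceil=o(N)$, the last two terms in Lemma 2.6 tend to $0$.

Since $d_W(\nu_X,\gamma)\le\E_\sigma|V-1|$, Lemmas 2.4 and 2.6 show in both cases that the quenched law for the bridge is at mean distance at most $C\ell^{-1/4}+o(1)$ from $\gamma$. This bound is uniform over the bridges. By (3.1) and Lemma 2.3,
\[
\limsup_{N\to\infty}\E\,d_W(\mu_{X_N},\gamma)\le C\ell^{-1/4},
\]
and we let $\ell\to\infty$.

Conversely, put $H=\min\{h_N,\sqrt N\}$ and suppose that $r_N^2H\ge\epsilon N^{3/2}$ for infinitely many $N$, where $0<\epsilon\le1$. For these $N$, take $X_N$ from Lemma 3.1 with $\delta^2=\epsilon/160$. Its Poincar\'e constant is at most $4+r_N^2/2\le r_N^2$, so $X_N\in\mathcal C_N(r_N,h_N)$. For the other $N$, take a standard Gaussian vector, which lies in $\mathcal C_N(4,4)$. If $\mu_{X_N}\xrightarrow{WIP}\gamma$, then the annealed laws converge weakly to $\gamma$. Their sixth moments are bounded, so their fourth moments tend to $3$. This contradicts Lemma 3.1.
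\end{proof}

\begin{proof}[Proof of Theorem 1.3]
For sufficiency we use the Lipschitz estimate of \textbf{[9]} and \textbf{[10]}:
\[
d_W(\mu_X,\mu_{X'})\le m^{-1/2}\sum_ap_a|X_a-X_a'|\le\frac L{\sqrt m}\|X-X'\|.
\]
By (2.1), $d_W(\mu_X,\gamma)$ is a $CN^{-1/4}$-Lipschitz function of $X$. If $r_N=o(N^{1/4}/\log N)$, its mean tends to $0$ by Theorem 1.2. It exceeds its mean by $t>0$ with probability at most $6\exp(-ctN^{1/4}/r_N)$. These probabilities are summable, so the Borel--Cantelli lemma applies.

For necessity, suppose $r_N\ge\epsilon N^{1/4}/\log N$ along a sequence $N_k\to\infty$. Constants may now depend on $\epsilon$. By monotonicity, $r_N\ge\epsilon N^{1/4}/(2\log N)$ on the set $\mathcal I=\bigcup_k[N_k,2N_k]$, and $\sum_{N\in\mathcal I}1/N=\infty$. For large $N\in\mathcal I$, let $Y$ have density $\frac12e^{-|y|}$, and put
\[
\lambda=\frac{\epsilon N^{1/4}}{8\log N}\le\frac{r_N}4,\qquad D=\alpha\operatorname{sign}(Y)\Big(|Y|+\lambda\big(|Y|-\tfrac12\log N\big)_+\Big),
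\]
where $\alpha>0$ is chosen so that $\E D^2=1$. For $k=2,3$, the term containing $\lambda$ has $L^k$ norm at most $C\lambda N^{-1/(2k)}$. Hence $\alpha\to2^{-1/2}$ and $(\E|D|^3)^{1/3}=O(N^{1/12})$.

Let $G$ be an independent standard Gaussian vector in the hyperplane $p^\perp$, and set
\[
X_N=G+Dp/L.
\]
This vector is isotropic. Since $p_a/L\le CN^{-1/4}$, its components have third absolute moments at most $\E|Z|^3+o(1)<4$. The Poincar\'e constant of $Y$ is $4$, so that of $X_N$ is at most $4(1+\lambda)^2\le r_N^2$. Thus $X_N\in\mathcal C_N(r_N,h_N)$. For the other $N$ we take standard Gaussian vectors, and we make all the $X_N$ independent.

Consider the event
\[
\Omega_N=\big\{\tfrac34\log N\le Y\le\log N\big\}\cap\big\{\E_\sigma\langle G,\one_\sigma\rangle^2\le2m\big\}.
\]
By independence and Markov's inequality, $\Pp(\Omega_N)\ge\frac14(N^{-3/4}-N^{-1})\ge1/N$. Almost surely, therefore, infinitely many $\Omega_N$ occur. On $\Omega_N$ we have $cN^{1/4}\le D\le CN^{1/4}$, so the mean of $\mu_{X_N}$ is $DL/\sqrt m\ge c$. Since $\langle p,\one_\sigma\rangle=\E_{\sigma'}|\sigma\cap\sigma'|$, its second moment is at most
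\[
4+\frac{2D^2}{mL^2}\,\E|\sigma\cap\sigma'|^2\le C
\]
by (2.1). Measures with bounded second moments and means at least $c$ cannot converge weakly to $\gamma$. So convergence fails with probability one.
\end{proof}

\begin{proof}[Proof of Theorem 1.4]
WIP convergence implies annealed convergence by the bounded convergence theorem. For the converse, the moment assumption gives $\Lambda\to0$ uniformly over the bridges. Apply Lemma 2.4 to each bridge, with $\ell\to\infty$ so slowly that $\ell\Lambda^{1/3}\to0$. Let $V^{(i)}$ be the variable $V$ for the $i$th bridge, and put $V^*=\sum_i(n_i/m)V^{(i)}$, or $V^*=0$ if $z$ is exceptional. Then $\E V^*\le1$. By (3.1), the mean Wasserstein distance between $\mu_{X_N}$ and the quenched law of $\sqrt{V^*}Z$ tends to $0$.

If the annealed laws converge to $\gamma$, comparing characteristic functions gives $\E e^{-sV^*}\to e^{-s}$ for every $s>0$. The cases $s=1,2$ show that $e^{-V^*}\to e^{-1}$ in $L^2$. Hence $\sqrt{V^*}\to1$ in probability, and also in $L^1$ because it is bounded in $L^2$. It follows that $\E\,d_W(\mu_{X_N},\gamma)\to0$.

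For the counterexample, choose one of the $m$ lines $i+j=\text{const}$ in the box uniformly at random. Put $X_a=\sqrt m\,|Z|\epsilon_a$ on that line, with independent symmetric signs $\epsilon_a$, and $X_a=0$ elsewhere. Then $X$ is isotropic and $\E|X_a|^3=\sqrt m\,\E|Z|^3$. Each path meets the line once, so $S/\sqrt m$ has law exactly $\gamma$ for every fixed path. However, $\mu_X$ is always supported on at most two points.
\end{proof}

\begin{proof}[Proof of Theorems 1.5 \& 1.6]
Let $b_X^z=\E_\sigma[S/\sqrt m\mid z]$. By Lemma 2.8, (3.1), and Lemma 2.3, the mean distance from $\mu_X$ to the mixture $\E_z\mathcal N(b_X^z,1)$ is at most $C\sqrt{Q/N}$. For $1$-Lipschitz $f$, the function $x\mapsto\E f(x+Z)$ has second derivative bounded by $1$. Since $\E_zb_X^z=b_X$, Taylor's theorem gives
\[
d_W\big(\E_z\mathcal N(b_X^z,1),\mathcal N(b_X,1)\big)\le\tfrac12\E_z(b_X^z)^2.
\]
By (2.1) for chains, the right side has mean at most $CN^{-1/2}$. This proves Theorem 1.5.

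Now let $X$ be isotropic and log-concave. Taking $Q=8$, by \textbf{[13]}, gives (1.4). Testing against $f(x)=\pm x$ and using the triangle inequality, we have
\[
|b_X|\le d_W(\mu_X,\gamma)\le|b_X|+d_W\big(\mu_X,\mathcal N(b_X,1)\big).
\]
The last term has mean $o(N^{-1/4})$, even with the value $Q=C\log N$ supplied by \textbf{[12]}. The variable $b_X=\langle X,p\rangle/\sqrt m$ is centered and log-concave, so its $L^1$ and $L^2$ norms agree up to a universal factor. Its $L^2$ norm is $L/\sqrt m$, which has order $N^{-1/4}$ by (2.1). This proves (1.3). By \textbf{[12]}, $X$ also has SEC at scale $C\sqrt{\log N}$, so the first part of the proof of Theorem 1.3 gives almost sure convergence in $d_W$.

Finally, let the $X_a+1$ be independent standard exponential variables. For every fixed path,
\[
\E_Xe^{\imath S/\sqrt m}=\bigg(\frac{e^{-\imath/\sqrt m}}{1-\imath/\sqrt m}\bigg)^m=\exp\bigg(-\frac12-\frac{\imath}{3\sqrt m}+O(m^{-1})\bigg).
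\]
On the other hand, the integral of $\sin$ against $\mathcal N(b_X,1)$ is $e^{-1/2}\sin b_X$. Since $\E b_X=0$, we have $|\E\sin b_X|\le\E|b_X|^3\le CN^{-3/4}$. Testing against the $1$-Lipschitz function $\sin$ therefore gives
\[
\E\,d_W\big(\mu_X,\mathcal N(b_X,1)\big)\ge\frac{e^{-1/2}}{3\sqrt m}-CN^{-3/4}\ge cN^{-1/2}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{1} M. Anttila, K. Ball, and I. Perissinaki. The central limit problem for convex bodies. \emph{Trans. Amer. Math. Soc.} 355 (2003).

\bibitem{2} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965).

\bibitem{3} D. Bakry, I. Gentil, and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{4} P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474 (2026).

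\bibitem{5} S. G. Bobkov. Concentration of normalized sums and a central limit theorem for noncorrelated random variables. \emph{Ann. Probab.} 32 (2004).

\bibitem{6} S. G. Bobkov, G. P. Chistyakov, and F. G\"otze. Normal approximation for weighted sums under a second-order correlation condition. \emph{Ann. Probab.} 48 (2020).

\bibitem{7} E. Bolthausen. Exact convergence rates in some martingale central limit theorems. \emph{Ann. Probab.} 10 (1982).

\bibitem{8} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.} 38 (2010).

\bibitem{9} H. C. Gromoll, M. W. Meckes, and L. Petrov. Quenched central limit theorem in a corner growth setting. \emph{Electron. Commun. Probab.} 23 (2018). arXiv:1804.04222.

\bibitem{10} D. Grzybowski. Limit theorems for random sums of random summands. arXiv:2010.00483 (2020).

\bibitem{11} B. Klartag. A central limit theorem for convex sets. \emph{Invent. Math.} 168 (2007).

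\bibitem{12} B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.} (2023). arXiv:2303.14938.

\bibitem{13} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164 (2026).

\bibitem{14} V. N. Sudakov. Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Dokl. Akad. Nauk SSSR} 243 (1978).

\end{thebibliography}

\end{document}
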